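\documentclass[letterpaper,11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\up}{\underline p}
\newcommand{\ur}{\underline r}

\begin{document}

\title{Algorithmic Recourse with Competing Decision-Makers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Olckers and Walsh show that a single decision-maker offers algorithmic recourse on both sides of her acceptance cutoff, which harms some applicants. They leave open whether competition removes the harm. We extend their theorem to any number of decision-makers and to general completion costs. Recourse is limited, as in their theorem, and scores are private, conditionally independent, and sufficiently dispersed. A symmetric equilibrium exists, and each one is a threshold rule whose requirement weakly falls with the score. If it offers recourse at all, some applicants lose relative to their best symmetric equilibrium without recourse. Under a regularity condition others gain; without it, there may be only losers. In large markets, a closed-form threshold separates the case in which recourse vanishes from every symmetric equilibrium from the case in which its benefits persist while the probability of harm tends to zero. Recourse always vanishes if scores can be arbitrarily favorable.
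\end{abstract}

\section{Introduction}

A borrower who is turned down by one lender's algorithm can apply to another lender. So can a borrower who is told that he will be approved once he has paid down his debt. A conditional offer of this kind is known as \emph{algorithmic recourse}. Does the option of going elsewhere change who receives recourse, and on what terms?

\citet{ow} analyze the case in which there is nowhere else to go. One principal observes a score and then accepts, rejects, or sets a costly requirement. When feasible requirements are limited, she rejects at low scores, offers recourse at intermediate scores, and accepts at high scores. The intermediate range contains the cutoff she would use without recourse, so applicants below that cutoff gain and applicants above it lose. The authors close with an open question: would competition discipline the harm above the cutoff, or encourage recourse below it?

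We answer this question for $n$ principals who each run their own scoring algorithm. Scores are private and independent given the applicant's type, and the applicant takes the least demanding offer. We keep the assumption of limited recourse, require the possible posteriors to form a wide enough interval, and study symmetric equilibria. Completion costs need not be additive, convex, or uniformly distributed.

Our main result extends the threshold rule to every $n$. An equilibrium exists. Every equilibrium has the three regions, although the middle one may be empty, and its requirement is nonincreasing in the score. Whenever recourse is offered, the cutoff for outright acceptance lies strictly above the lowest equilibrium cutoff without recourse. Competition can therefore remove the harm entirely only by removing recourse. Nor does it extend recourse to weaker scores: each competitor rejects more often than a monopolist. Under a regularity condition on payoffs and hazard rates, the no-recourse cutoff is unique and lies strictly inside any nonempty recourse region. For $n=1$ we recover the theorem of Olckers and Walsh under weaker assumptions, together with the monotonicity of the requirement, which they do not obtain.

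We then show that competition can make the incidence of recourse worse. In a two-principal example that violates the hazard-rate condition, recourse creates an equilibrium in which no applicant gains, and some who would have been accepted are rejected outright. A monopolist never does this.

Finally, we determine when recourse survives in a large market. If scores can be arbitrarily favorable, or if the average applicant is worth accepting, then no equilibrium offers recourse once $n$ is large. Otherwise survival depends on whether one index of the recourse technology exceeds an explicit threshold. Above the threshold, the probability of a gain stays bounded away from zero, while the probability of a loss is positive but tends to zero.

\paragraph{Related literature} The closest work is \citet{ow}, whose payoffs we adopt and whose Propositions~2 and~4 we generalize. The computer science literature that follows \citet{ustun} is mainly concerned with constructing recourse. Its recent models of competition, such as \citet{jabbari} and \citet{yangzhu}, have applicants competing for a limited number of places. Here the principals compete, and each chooses whether to offer recourse.

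Competition in screening has a longer history. \citet{broecker} shows that banks with independent credit tests face a winner's curse, and our no-recourse benchmark is a version of that problem without prices. In \citet{ely}, adverse selection excludes all but the highest-ranked employer when interview decisions are public. A similar force can exclude the less attractive kind of offer in our model. In \citet{hancart}, firms compete by designing tests and each candidate applies to only one of them.

Technically, our game is a common-value auction in which a lower requirement is a higher bid. The bid also determines which types go through with the trade, and principals pool at outright acceptance. The monotonicity argument is a single-crossing argument in the style of \citet{ms}. The existence proof follows \citet{athey} in solving finite games and ruling out harmful ties in the limit. The bounds on the inference from winning, and the Poisson limit governed by the highest likelihood ratio, are familiar from two-state auctions; see \citet{lw} and \citet{ls}. Our contribution is to locate the recourse region relative to the no-recourse cutoff and to determine when it is nonempty.

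\section{Model}

\paragraph{Players and actions} There are $n\ge1$ principals and one applicant, whose type $\theta$ is $H$ (profitable) with probability $\pi\in(0,1)$ and $L$ (unprofitable) otherwise. Each principal accepts, rejects, or offers recourse with a requirement in $\mathcal R=[\ur,\bar r]$, where $0<\ur\le\bar r$. We write acceptance as $r=0$ and rejection as $r=\infty$, so the action set is
\[
\mathcal A=\{0\}\cup\mathcal R\cup\{\infty\}.
\]
An \emph{offer} is any action other than rejection.

\paragraph{Information} Each principal privately observes a score. Given $\theta$, the scores are independent with density $f_\theta$. The two densities have the same support, and $f_H/f_L$ is strictly increasing. We identify a score with the posterior $p=\Pr(H\mid\text{own score})$ and write $z(p)=p/(1-p)$ for the odds. The distribution function $F_\theta$ of $p$ given $\theta$ is continuous, and Bayes' rule gives
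\[
\frac{dF_H}{dF_L}(p)=\ell(p)\equiv\frac{1-\pi}{\pi}\,z(p).
\]

\paragraph{Payoffs} The applicant can deal with at most one principal. He receives $v>0$ from acceptance and zero otherwise. Completing $r\in\mathcal R$ costs him $C(r,\theta,\varepsilon)$, which is almost surely positive, continuous in $r$, and strictly increasing in $r$. The shock $\varepsilon$ is independent of the scores given $\theta$. Its distribution may depend on $\theta$, and we require that $\Pr\{C(r,\theta,\varepsilon)=v\mid\theta\}=0$ for each $r$. The completion probability
\[
q_\theta(r)=\Pr\{C(r,\theta,\varepsilon)\le v\mid\theta\}
\]
is then continuous and nonincreasing. We assume $q_H\ge q_L$.

A principal who deals with the applicant on terms $r$ earns $a_H+\delta r$ from type $H$ and $-a_L+\delta r$ from type $L$, where $a_H,a_L,\delta>0$. The other principals earn zero. The principal with the winning offer thus has expected gain $g(r)$ from type $H$ and expected loss $h(r)$ from type $L$, where
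\[
g(r)=q_H(r)(a_H+\delta r),\qquad h(r)=q_L(r)(a_L-\delta r)\qquad(r\in\mathcal R).
\]
We set $g(0)=a_H$, $h(0)=a_L$, and $g(\infty)=h(\infty)=0$.

\paragraph{Timing} Events unfold as follows.
\begin{enumerate}
\item The principals simultaneously commit to decision rules, which map posteriors to possibly random actions.
\item The type and the scores are drawn, and the rules are applied.
\item The lowest offer wins, with ties broken uniformly at random.
\item If the winning offer is recourse, the applicant observes his cost and completes it exactly when the cost is at most $v$.
\end{enumerate}
Given the rivals' rules, let $P_\theta(r)$ be the probability that offer $r$ wins when the type is $\theta$. A principal with posterior $p$ earns
\begin{equation}\label{eq:U}
U(p,r)=p\,P_H(r)g(r)-(1-p)\,P_L(r)h(r),
\end{equation}
with $U(p,\infty)=0$. A \emph{symmetric equilibrium} is a common rule that uses only maximizers of $U(p,\cdot)$ at every $p\in(0,1)$.

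\subsection{Connection to the single-principal model}

The model of \citet{ow} is the case $n=1$ with $C=K_\theta(r)+\varepsilon$, where $K_\theta$ is increasing and convex, $K_H\le K_L$, and $\varepsilon$ is uniform. There $P_H=P_L=1$. Competition enters only through these two probabilities. Because they differ, winning tells a principal something about her rivals' scores.

\section{Equilibrium decision rule}

When does a principal with rivals offer recourse, and to whom? We keep the first assumption of Olckers and Walsh.

\begin{assumption}[Limited feasible recourse]\label{as:lim}
$\delta\bar r<a_L$ and $q_L(\bar r)>0$.
\end{assumption}

Under this assumption, $g$ and $h$ are positive on offers and $h$ is strictly decreasing on $\mathcal A$. We summarize the recourse technology by
\[
\Gamma\equiv\max_{r\in\mathcal R}\frac{g(r)/h(r)}{a_H/a_L}>1,
\]
the largest factor by which recourse improves the ratio of gains to losses. A monopolist breaks even on acceptance at the posterior $p^A$ and on her best recourse offer at $p^M<p^A$, where
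\[
z(p^A)=\frac{a_L}{a_H},\qquad z(p^M)=\frac{a_L}{\Gamma a_H}.
\]
Our second assumption says that scores can fall on either side of both points.

\begin{assumption}[Dispersed scores]\label{as:sup}
The support of the posterior is an interval $[p_{\min},p_{\max}]$ with $p_{\min}<p^M$ and $p^A<p_{\max}$.
\end{assumption}

Consider first the benchmark in which principals can only accept or reject. Define
\[
w(u,u')=\frac1n\sum_{k=0}^{n-1}u^k(u')^{n-1-k}.
\]
If every rival accepts above $c$, an acceptance wins with probability $w(F_\theta(c),1)$. The payoff from accepting at posterior $c$ is therefore
\[
\Phi(c)=c\,a_H\,w(F_H(c),1)-(1-c)\,a_L\,w(F_L(c),1).
\]
Since the payoff from accepting increases strictly in a principal's own posterior, the symmetric benchmark equilibria are the cutoff rules with $\Phi(c)=0$. We call these zeros \emph{benchmark cutoffs}. The function $\Phi$ is continuous, negative below $p^A$ because $F_H\le F_L$, and positive on $[p_{\max},1]$. Hence there is a lowest benchmark cutoff $p^A_n\in[p^A,p_{\max})$. It is the one applicants prefer, and $p_1^A=p^A$.

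Now suppose one principal deviates from a benchmark cutoff $c$ by offering recourse. Her offer wins only if every rival rejects, which is worse news than winning with an acceptance. The ratio of the likelihood ratios of the two events is
\begin{equation}\label{eq:chi}
\chi_n(c)\equiv\frac{w(F_H(c),1)/w(F_L(c),1)}{(F_H(c)/F_L(c))^{n-1}}
=\frac{\sum_{k=0}^{n-1}F_H(c)^{-k}}{\sum_{k=0}^{n-1}F_L(c)^{-k}}\ge1 .
\end{equation}
This is the additional winner's curse that recourse must overcome.

One part of the main result uses a further condition.

\begin{assumption}[Regularity]\label{as:reg}
\textup{(i)} $\max_{r\in\mathcal R}g(r)<a_H$. \textup{(ii)} The function $z(p)\,\dfrac{1-F_L(p)}{1-F_H(p)}$ is nondecreasing on $(p_{\min},p_{\max})$.
\end{assumption}

Part~(i) is the strict form of the second assumption of Olckers and Walsh. Part~(ii) says that the ratio of the two hazard rates of the score is nondecreasing. It holds for normal scores with a common variance, because the normal hazard rate is log-concave.

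\begin{proposition}[Threshold rule under competition]\label{pr:main}
Suppose Assumptions~\ref{as:lim} and~\ref{as:sup} hold, and let $n\ge1$. A symmetric equilibrium exists. Every symmetric equilibrium is deterministic outside a countable set of posteriors and has cutoffs $p^M\le\up\le\bar p\le1$ such that
\begin{equation}\label{eq:rule}
\varphi(p)=
\begin{cases}
\text{reject}, & p<\up,\\
\text{offer recourse with requirement } r^*(p), & \up<p<\bar p,\\
\text{accept}, & p>\bar p,
\end{cases}
\end{equation}
where $r^*$ is nonincreasing. Moreover:
\begin{enumerate}[label=\textup{(\alph*)}]
\item Either $\up=\bar p$ is a benchmark cutoff, or recourse is offered with positive probability and $\bar p>p_n^A$.
\item If Assumption~\ref{as:reg} also holds, then $p_n^A$ is the only benchmark cutoff, and every symmetric equilibrium that offers recourse satisfies
\[
\up<p^A_n<\bar p<1 .
\]
\item The benchmark equilibrium with cutoff $c$ remains an equilibrium when recourse is available if and only if $\Gamma\le\chi_n(c)$.
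\item If $n\ge2$, then $\up>p^M$.
\end{enumerate}
\end{proposition}

Part~(a) rests on information rents. If recourse breaks even at $\up$, it is strictly profitable at every higher posterior. A principal switches to acceptance only when acceptance matches that profit, whereas in the benchmark she switches as soon as it breaks even. Parts~(a) and~(c) together show that every symmetric equilibrium offers recourse exactly when $\Gamma>\chi_n(c)$ at every benchmark cutoff.

The inequality $\up<p_n^A$ is immediate for a monopolist but not under competition. When rivals accept less often, the pool won by an acceptance changes, and acceptance may cease to break even at $p_n^A$. We prove part~(b) by showing that, above $p_n^A$, rents from recourse cannot accumulate fast enough to catch up with $\Phi$. Proposition~\ref{pr:lose} below shows that Assumption~\ref{as:reg}(ii) cannot be dropped.

With one principal, only the first assumption is needed.

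\begin{corollary}[A single principal]\label{co:one}
Let $n=1$ and suppose Assumption~\ref{as:lim} holds. An optimal rule exists, and every optimal rule has the form~\eqref{eq:rule} with $0<\up=p^M<p^A<\bar p\le1$ and a nonincreasing requirement.
\end{corollary}

Apart from tie-breaking at the cutoffs, this contains Proposition~2 of \citet{ow}. Their appendix suggests that a monotone requirement would call for further assumptions. The corollary shows that limited recourse suffices.

\section{The incidence of recourse}

Which applicants are better off when competing principals can offer recourse? Because the rule is monotone, the winning offer is determined by the highest of the $n$ posteriors, which we denote by $m$. Let $W^1_\theta(m)$ be the expected payoff of type $\theta$ given $m$ in an equilibrium with recourse. Let $W^0_\theta(m)$ be his payoff in the benchmark with cutoff $p_n^A$.

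\begin{proposition}[Redistribution under competition]\label{pr:inc}
Suppose Assumptions~\ref{as:lim} and~\ref{as:sup} hold. In every symmetric equilibrium that offers recourse, for both types,
\begin{align*}
W^1_\theta(m)&=W^0_\theta(m) &&\text{if } m<\min\{\up,p_n^A\}\text{ or }m>\bar p,\\
W^1_\theta(m)&>W^0_\theta(m)=0 &&\text{if } \up<m<p_n^A,\\
W^1_\theta(m)&<W^0_\theta(m)=v &&\text{if } p_n^A<m<\bar p .
\end{align*}
The last event has positive probability. Under Assumption~\ref{as:reg}, so does the second.
\end{proposition}

We say that the applicant \emph{gains} in the second event and \emph{loses} in the third. Private scores are essential for the losses. Suppose instead that $n\ge2$ principals saw the same score. It would be an equilibrium to reject up to $p^M$, accept from $p^A$ on, and in between offer the smallest $r\in\mathcal R$ with $pg(r)\ge(1-p)h(r)$, since any easier offer loses money and any harder one never wins. Nobody would be harmed.

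With private scores, there need not be any gains to set against the losses.

\begin{proposition}[Recourse with only losers]\label{pr:lose}
There is a market with two principals, linear costs, and a uniform cost shock that satisfies Assumptions~\ref{as:lim}, \ref{as:sup}, and~\ref{as:reg}\textup{(i)}, has a unique benchmark cutoff, and has a symmetric equilibrium with
\[
p_2^A<\up<\bar p .
\]
In this equilibrium no applicant is better off than in the benchmark, and both principals are strictly better off. The probability that type $L$ is rejected by both principals rises from less than $1$ percent to $25$ percent.
\end{proposition}

In this example, benchmark principals accept almost everyone, so winning carries little information. Once a principal's rival diverts middling scores to recourse, her own acceptances win a worse pool. She responds by rejecting scores that she used to accept.

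\section{Large markets}

Does recourse survive as the number of principals grows? Fix the other primitives and let
\[
\kappa=\ell(p^A)=\frac{(1-\pi)a_L}{\pi a_H},\qquad \Lambda=\ell(p_{\max})\in(1,\infty].
\]
Assumption~\ref{as:sup} gives $\kappa<\Lambda$. The average applicant is unprofitable when $\kappa>1$, and the evidence in a favorable score is bounded when $\Lambda<\infty$. If both conditions hold, the equation
\begin{equation}\label{eq:lambda}
1-e^{-\Lambda\lambda}=\kappa\,(1-e^{-\lambda})
\end{equation}
has exactly one positive solution $\lambda$, because $(1-u^\Lambda)/(1-u)$ rises strictly from $1$ to $\Lambda$ on $(0,1)$. Define
\[
\chi_\infty=
\begin{cases}
\dfrac{\kappa}{\Lambda}\,e^{(\Lambda-1)\lambda}, & \text{if }\kappa>1\text{ and }\Lambda<\infty,\\[6pt]
\infty, & \text{otherwise.}
\end{cases}
\]

\begin{proposition}[Survival of recourse]\label{pr:large}
Suppose Assumptions~\ref{as:lim} and~\ref{as:sup} hold.
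\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\Gamma<\chi_\infty$, then for all sufficiently large $n$ no symmetric equilibrium offers recourse.
\item If $\Gamma>\chi_\infty$, then for all sufficiently large $n$ every symmetric equilibrium offers recourse. Along any sequence of symmetric equilibria with $n\to\infty$, the probability that the applicant loses tends to zero, while
\[
\liminf\Pr(\text{gains}\mid L)\ge e^{-\lambda}-e^{-\mu},\qquad
\liminf\Pr(\text{gains}\mid H)\ge e^{-\Lambda\lambda}-e^{-\Lambda\mu},
\]
where $\mu=\log(\Gamma\Lambda/\kappa)/(\Lambda-1)>\lambda$.
\end{enumerate}
\end{proposition}

Proposition~\ref{pr:large} does not use Assumption~\ref{as:reg}. With normal scores, for instance, $\Lambda=\infty$, so enough competition eliminates limited recourse even when it is so productive that a monopolist would never accept anyone outright. A profitable applicant is then almost sure to be accepted somewhere, and a recourse offer wins only when no rival has accepted him. In case~(b), the expected number of acceptances stays bounded for both types. Their absence is only moderately bad news, which recourse can offset.

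\section{A linear-cost example}

Take the calibration of \citet{ow}: $a_H=1$, $a_L=1.5$, $\delta=0.15$, $\mathcal R=[0.5,2.8]$, $q_H(r)=(5-r)/10$, and $q_L(r)=(5-1.2r)/10$. The ratio $g/h$ is increasing on $\mathcal R$, which gives $\Gamma\approx2.65$ and $p^M\approx0.362$. Let $\pi=1/2$, so that $\kappa=1.5$.

Suppose first that the posterior is uniform on $[0,1]$. Then $F_H(p)=p^2$ and $F_L(p)=2p-p^2$. The function in Assumption~\ref{as:reg}(ii) is $p/(1+p)$, and all three assumptions hold. Solving $\Phi(c)=0$ gives the following rounded values.
\[
\begin{array}{c|cccc}
n&1&2&3&4\\ \hline
p_n^A&0.600&0.663&0.703&0.732\\
\chi_n(p_n^A)&1&1.54&2.16&2.87
\end{array}
\]
With up to three principals, every symmetric equilibrium offers recourse on both sides of $p_n^A$. With four, there is an equilibrium without recourse. With sufficiently many, it is the only symmetric equilibrium.

Suppose next that the posterior is uniform on $[1/3,2/3]$, which corresponds to a less informative score. Then $\Lambda=2$, $e^{-\lambda}=1/2$, and $\chi_\infty=1.5<\Gamma$. In every sufficiently large market, at least $21$ percent of type-$L$ applicants and $16$ percent of type-$H$ applicants gain, and the share who lose tends to zero. In this calibration, making the scores more accurate destroys recourse in large markets.

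\section{Conclusion}

With limited recourse and dispersed private scores, the threshold rule of Olckers and Walsh describes the symmetric equilibria of a market of any size. Competition raises the score a principal demands before she makes any offer. It does not eliminate the harm while recourse is in use. In large markets it either makes the harm rare or drives out recourse, depending on how $\Gamma$ compares with $\chi_\infty$.

We have not treated asymmetric equilibria or the boundary case $\Gamma=\chi_\infty$, and we do not claim that the equilibrium with recourse is unique. Competition in prices as well as requirements also remains to be studied. For policy, the results suggest that a regulator who wants recourse to be available cannot count on entry to provide it.

\appendix

\section{Proofs}

Assumption~\ref{as:lim} is in force throughout. So is Assumption~\ref{as:sup}, except in Lemma~\ref{le:mono} and Corollary~\ref{co:one}. A tilde denotes division by $1-p$, so that $\widetilde U(p,r)=z(p)P_H(r)g(r)-P_L(r)h(r)$.

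We use two consequences of $dF_H=\ell\,dF_L$. First, $\rho(p)\equiv F_H(p)/F_L(p)$ is the mean of $\ell$ below $p$ under $F_L$. It is nondecreasing, at most one, and less than one in the interior of the support. Second, $(1-F_H(p))/(1-F_L(p))$ is the mean of $\ell$ above $p$. In the interior of the support it is nondecreasing, greater than one, and between $\ell(p)$ and $\Lambda$.

\subsection{Preliminary results}

\begin{lemma}[Monotone best responses]\label{le:mono}
Fix any rules for the rivals, and let $\mathcal A^+$ consist of rejection and the offers with $P_L>0$. If $r,r'\in\mathcal A^+$ are optimal at $p$ and $p'$ respectively, where $0<p<p'<1$, then $r'\le r$.
\end{lemma}

\begin{proof}
The function $P_L$ is nonincreasing, so $P_Lh$ is strictly decreasing on $\mathcal A^+$. Divide the two optimality inequalities by $p$ and $p'$ respectively and add them. This gives
\[
\Big(\frac1{z(p)}-\frac1{z(p')}\Big)\big[P_L(r')h(r')-P_L(r)h(r)\big]\ge0 .
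\]
The first factor is positive, so $r'\le r$.
\end{proof}

For a nonincreasing rule $\varphi:(0,1)\to\mathcal A$ and an offer $r$, let
\[
\alpha(r)=\sup\{p:\varphi(p)>r\},\qquad \beta(r)=\sup\{p:\varphi(p)\ge r\},
\]
with $\sup\emptyset=0$. We call the possibly empty interval $(\alpha(r),\beta(r))$ the \emph{pool} at $r$.

\begin{lemma}[Inference from winning]\label{le:win}
If all rivals use a nonincreasing rule $\varphi$, then $P_\theta(r)=w(F_\theta(\alpha(r)),F_\theta(\beta(r)))$ and $P_H\le P_L$. If $\varphi$ rejects with positive probability, then
\begin{equation}\label{eq:lr}
\rho(\alpha(r))^{n-1}\le\frac{P_H(r)}{P_L(r)}\le\rho(\beta(r))^{n-1},
\end{equation}
and $P_H/P_L$ is nonincreasing in $r$.
\end{lemma}

\begin{proof}
Put $u=F_\theta(\alpha(r))$ and $u'=F_\theta(\beta(r))$. Summing over the number $j$ of tied rivals,
\[
P_\theta(r)=\sum_{j=0}^{n-1}\binom{n-1}{j}\frac{(u'-u)^ju^{n-1-j}}{j+1}=w(u,u').
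\]
Both $P_H\le P_L$ and~\eqref{eq:lr} follow by comparing the sums that define $w$ term by term. The last claim holds because $r'<r$ implies $\beta(r)\le\alpha(r')$.
\end{proof}

\begin{lemma}[Growth of the acceptance payoff]\label{le:growth}
Suppose Assumption~\ref{as:reg}\textup{(ii)} holds. If $p^A\le p_1<p_2<1$ and $\Phi(p_1)\ge0$, then
\[
\widetilde\Phi(p_2)-\widetilde\Phi(p_1)\ge a_H\,w(F_H(p_1),F_H(p_2))\,[z(p_2)-z(p_1)]>0 .
\]
\end{lemma}

\begin{proof}
Write $x_i=F_L(p_i)$, $y_i=F_H(p_i)$, and $z_i=z(p_i)$. Suppose first that $p_2<p_{\max}$. For $u=(u_1,u_2)$, let $B(u)=w(u_1,1)-w(u_1,u_2)$. Since $n(u_2-u_1)w(u_1,u_2)=u_2^n-u_1^n$, we have
\[
(1-u_1)w(u_1,1)=(u_2-u_1)w(u_1,u_2)+(1-u_2)w(u_2,1).
\]
Rearranging gives
\[
w(u_2,1)-w(u_1,u_2)=\frac{1-u_1}{1-u_2}B(u),\qquad
w(u_2,1)-w(u_1,1)=\frac{u_2-u_1}{1-u_2}B(u).
\]
Therefore
\begin{align*}
\Delta&\equiv\widetilde\Phi(p_2)-\widetilde\Phi(p_1)-a_Hw(y_1,y_2)(z_2-z_1)\\
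&=a_H\Big[z_2\frac{1-y_1}{1-y_2}-z_1\Big]B(y)-a_L\frac{x_2-x_1}{1-x_2}B(x)\\
&\ge\frac{x_2-x_1}{1-x_2}\big[a_Hz_1B(y)-a_LB(x)\big].
\end{align*}
The inequality uses $B(y)\ge0$ and $z_2(1-y_1)/(1-y_2)\ge z_1(1-x_1)/(1-x_2)$, which is Assumption~\ref{as:reg}(ii).

Next, $B(u)=w(u_1,1)[1-M(u)]$, where
\[
M(u)=\frac{\sum_{k=0}^{n-1}u_1^k\,u_2^{n-1-k}}{\sum_{k=0}^{n-1}u_1^k}\le1 .
\]
On $(0,1]^2$, $M$ is nondecreasing in $u_2$. It is also nondecreasing in $u_1$: raising $u_1$ shifts the weights toward larger $k$ in the likelihood-ratio order, and $u_2^{n-1-k}$ is nondecreasing in $k$. Since $y_i\le x_i$, we get $M(y)\le M(x)$, and hence
\[
\Delta\ge\frac{x_2-x_1}{1-x_2}\,[1-M(x)]\,\widetilde\Phi(p_1)\ge0 .
\]

If $p_{\max}<1$, the inequality extends to $p_2=p_{\max}$ by continuity. From $p_{\max}$ on, $F_H=1$ and $\widetilde\Phi=a_Hz-a_L$. The remaining cases follow because $w\le1$.
\end{proof}

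\subsection{The threshold rule}

\begin{proof}[Proof of Corollary~\ref{co:one}]
Here $P_H=P_L=1$. An optimal action exists by compactness and continuity, and every optimal rule is nonincreasing by Lemma~\ref{le:mono}. Every offer loses money below $p^M$, and some recourse offer is strictly profitable above $p^M$. Thus $\up=p^M$. Acceptance earns zero at $p^A>p^M$, so recourse is strictly better in a neighborhood of $p^A$. Thus $\bar p>p^A$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:main}]
We prove the form of the rule, then parts (a)--(d), and then existence.

\medskip\noindent\emph{Form of the rule.} Fix a symmetric equilibrium. An offer $r$ lies outside $\mathcal A^+$ only if a rival's action is almost surely below $r$. Such offers earn zero, like rejection, and by symmetry they are made with total probability zero. By Lemma~\ref{le:mono}, the sets of optimal actions within $\mathcal A^+$ are ordered across posteriors, so all but countably many are singletons. The rule therefore agrees almost surely with a nonincreasing deterministic rule, and $P_H\le P_L$ by Lemma~\ref{le:win}. For $p<p^M$, every offer in $\mathcal A^+$ then earns
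\begin{equation}\label{eq:low}
U(p,r)\le P_L(r)\,[pg(r)-(1-p)h(r)]<0 .
\end{equation}
Rivals thus reject almost surely below $p^M$, so every offer has
\begin{equation}\label{eq:pos}
P_L(r)\ge F_L(p^M)^{n-1}>0 .
\end{equation}
Hence $\mathcal A^+=\mathcal A$, and Lemma~\ref{le:mono} gives~\eqref{eq:rule} with $\up\ge p^M$. From now on $\varphi$ denotes a deterministic selection from the rule. We also have $\up<p_{\max}$. Otherwise rivals would almost surely reject, and acceptance would be profitable on $(p^A,p_{\max})$.

Let $V(p)=\sup_rU(p,r)$ for $p\in[0,1]$. This function is convex and Lipschitz, with a constant that does not depend on $n$. It is zero on $[0,\up]$. It is positive above $\up$, because the payoff from each offer is strictly increasing in $p$. If $\bar p<1$, continuity gives
\begin{equation}\label{eq:top}
V(\bar p)=U(\bar p,0)=\Phi(\bar p).
\end{equation}

\medskip\noindent\emph{Part (a).} If $\up=\bar p$, then $\Phi(\bar p)=0$ by~\eqref{eq:top}. If $\up<\bar p$, recourse has positive probability because $\up$ is interior to the support. In that case either $\bar p=1>p_n^A$, or $\Phi(\bar p)>0$ by~\eqref{eq:top}. Since $\Phi(0)<0$, the latter implies that $\Phi$ has a zero below $\bar p$.

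\medskip\noindent\emph{Part (b).} Lemma~\ref{le:growth} shows that $\Phi>0$ above $p_n^A$, so the benchmark cutoff is unique. Let $\bar g=\max_{\mathcal R}g<a_H$. Since $P_H(0)\ge1/n$ and $P_H$ is nonincreasing, every $r\ne0$ satisfies
\[
U(p,0)-U(p,r)\ge p(a_H-\bar g)/n-(1-p)a_L .
\]
This is positive near $p=1$, so $\bar p<1$.

Suppose, for a contradiction, that $p_n^A\le\up<\bar p$. We first show that
\begin{equation}\label{eq:rent}
a_H\int_{\up}^{\bar p}P_H(\varphi(p))\,dz(p)\le\widetilde\Phi(\bar p)-\widetilde\Phi(\up).
\end{equation}
Fix $\eta>0$ and partition $[\up,\bar p]$ into finitely many intervals of $F_H$-mass at most $\eta$. Replace each partition point that lies in a pool by the two endpoints of that pool. This yields points $\up=t_0<\dots<t_J=\bar p$, none of which lies in a pool. Each cell $(t_{j-1},t_j)$ either is a pool or has mass at most $\eta$.

Write $y_j=F_H(t_j)$. On a cell that is a pool, $P_H(\varphi(p))=w(y_{j-1},y_j)$. On any other cell, $\beta(\varphi(p))\le t_j$, so
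\[
P_H(\varphi(p))\le y_j^{n-1}\le w(y_{j-1},y_j)+n\eta .
\]
Lemma~\ref{le:growth} applies to every cell, because $t_{j-1}\ge p_n^A$. Summing over cells and letting $\eta\to0$ proves~\eqref{eq:rent}.

As a function of $z$, $\widetilde V$ is convex with subgradient $P_H(\varphi(p))g(\varphi(p))$, and it vanishes at $\up$. By~\eqref{eq:top}, \eqref{eq:rent}, and $\Phi(\up)\ge0$,
\[
\widetilde\Phi(\bar p)=\int_{\up}^{\bar p}P_H(\varphi(p))\,g(\varphi(p))\,dz(p)\le\frac{\bar g}{a_H}\,\widetilde\Phi(\bar p).
\]
This is impossible, since $\Phi(\bar p)>0$ and $\bar g<a_H$. Hence $\up<p_n^A$, and part~(a) gives $p_n^A<\bar p$.

\medskip\noindent\emph{Part (c).} Let the rivals use the benchmark cutoff $c$. For each offer, write
\[
\widetilde U(p,r)=P_L(r)h(r)\Big(\frac{z(p)}{z_r}-1\Big),\qquad z_r=\frac{P_L(r)h(r)}{P_H(r)g(r)} .
\]
Then $z_0=z(c)$. For $r\in\mathcal R$ we have $P_\theta(r)=F_\theta(c)^{n-1}$, so~\eqref{eq:chi} gives $\min_{\mathcal R}z_r=z_0\,\chi_n(c)/\Gamma$. If $\Gamma>\chi_n(c)$, some recourse offer is strictly profitable just below $c$. If $\Gamma\le\chi_n(c)$, then $z_r\ge z_0$ for all $r$, and no offer is profitable up to $c$. Above $c$ acceptance is optimal, because it has the lowest $z_r$ and the highest $P_Lh$.

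\medskip\noindent\emph{Part (d).} Suppose $n\ge2$ and $\up=p^M$. Let $p\downarrow p^M$ and $r=\varphi(p)$, so that $\alpha(r)\in[p^M,p]$. Comparing the sums that define $w$,
\[
P_L(r)-P_H(r)\ge\tfrac1n\big[F_L(\alpha(r))^{n-1}-F_H(\alpha(r))^{n-1}\big],
\]
and the right side has a positive limit. Now
\[
U(p,r)=P_L(r)\,[pg(r)-(1-p)h(r)]-[P_L(r)-P_H(r)]\,pg(r).
\]
The first term has nonpositive limit superior, and $g$ is bounded away from zero on offers. So $U(p,\varphi(p))<0$ for $p$ near $p^M$, a contradiction.

\medskip\noindent\emph{Existence on a grid.} Corollary~\ref{co:one} covers $n=1$, so let $n\ge2$. Take finite sets $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots\subseteq\mathcal R$ that contain $\ur$ and have a dense union. Restrict requirements to $\mathcal R_k$. A nonincreasing right-continuous rule that rejects below $p^M$ is described by its switching points $p^M\le c_1\le\dots\le c_{|\mathcal R_k|+1}\le1$. These vectors form a compact convex set.

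Against such a rule, \eqref{eq:low} and~\eqref{eq:pos} hold, and payoffs are continuous in the switching points by Lemma~\ref{le:win}. The affine functions $U(\cdot,r)$ have distinct intercepts, so the best response is unique at all but finitely many posteriors. It is nonincreasing and rejects below $p^M$. Wherever it is unique, it is unchanged by small changes in the rivals' switching points. Its own switching points therefore depend continuously on theirs. Brouwer's theorem gives an equilibrium $\varphi_k$ of the restricted game. Write $P^k_\theta$, $U_k$, and $V_k$ for the associated functions.

\medskip\noindent\emph{Passing to the limit.} By Helly's selection theorem, a subsequence of $\varphi_k$ converges pointwise to a nonincreasing rule $\varphi$ with values in $\mathcal A$. Let $P_\theta$ be the winning probabilities against $\varphi$. Call $r\in\mathcal R$ an \emph{atom} if $\varphi=r$ with positive probability. By dominated convergence, and because $0$ is isolated in $\mathcal A$,
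\begin{equation}\label{eq:conv}
P_\theta^k(r_k)\to P_\theta(r)\quad\text{whenever offers } r_k\to r \text{ and } r \text{ is } 0 \text{ or is not an atom.}
\end{equation}

Let $r$ be an atom with pool $(\alpha,\beta)$. Then $\alpha\in[p^M,p_{\max})$ is interior to the support. Fix $p\in(\alpha,\beta)$. We claim that
\begin{equation}\label{eq:cut}
\limsup_k\frac{P_L^k(r_k)}{P_L^k(\varphi_k(p))}\le1
\quad\text{if } r_k\in\mathcal R_k,\ r_k\to r,\text{ and eventually } r_k\le\varphi_k(p).
\end{equation}
To see this, take $p'\in(\alpha,p)$. For large $k$, $\varphi_k(p')$ is an offer with a nonnegative payoff at $p'$. Using it at $p$ shows that $V_k(p)\ge(p-p')F_L(p^M)^{n-1}h(\bar r)>0$. Since $P_H^k/P_L^k$ is nonincreasing and $g$ and $h$ are continuous on $\mathcal R$,
\[
V_k(p)\ge U_k(p,r_k)\ge\frac{P_L^k(r_k)}{P_L^k(\varphi_k(p))}\,V_k(p)-o(1).
\]
This proves~\eqref{eq:cut}.

Suppose $r>\ur$, and choose $p$ in the pool with $F_L(p)<F_L(\beta)$. Each fixed grid point $r'<r$ is eventually below $\varphi_k(p)$ and satisfies $\liminf P_L^k(r')\ge F_L(\beta)^{n-1}$. A diagonal choice gives $r_k\to r$ with the same two properties. On the other hand, the pool of $\varphi_k$ at $\varphi_k(p)$ has lower endpoint at most $p$, and its upper endpoint has limit superior at most $\beta$. Hence
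\[
\limsup P_L^k(\varphi_k(p))\le w(F_L(p),F_L(\beta))<F_L(\beta)^{n-1},
\]
contradicting~\eqref{eq:cut}. Only $\ur$ can be an atom.

Suppose it is, and let $(\alpha_k,\beta_k)$ be the pool of $\varphi_k$ at $\ur$. Pointwise convergence gives $\beta_k\to\beta$ and $\liminf\alpha_k\ge\alpha$. If $\alpha_k\to\alpha'>\alpha$ along a subsequence, choose $p\in(\alpha,\alpha')$ with $F_L(p)<F_L(\alpha')$. Along that subsequence,
\[
\limsup P_L^k(\varphi_k(p))\le w(F_L(p),F_L(\alpha'))<w(F_L(\alpha'),F_L(\beta))=\lim P_L^k(\ur),
\]
contradicting~\eqref{eq:cut} with $r_k=\ur$. Thus $\alpha_k\to\alpha$. It follows that $P_\theta^k(\ur)\to P_\theta(\ur)$, and that $\varphi_k(p)=\ur$ eventually for each $p\in(\alpha,\beta)$.

Combining this with~\eqref{eq:conv}, every action $r$ is a limit of grid actions $r_k$ with $U_k(p,r_k)\to U(p,r)$. Also $U_k(p,\varphi_k(p))\to U(p,\varphi(p))$, except possibly at the two endpoints of the pool at an atom. Hence $\varphi$ is optimal against itself at every other posterior. At those endpoints we set $\varphi=\ur$, which is optimal by continuity in $p$ and leaves $P_\theta$ unchanged.
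\end{proof}

\subsection{Incidence}

\begin{proof}[Proof of Proposition~\ref{pr:inc}]
A recourse offer $r$ is worth $\mathbb E[\max\{v-C(r,\theta,\varepsilon),0\}\mid\theta]$ to type $\theta$. This is less than $v$ because costs are positive. It is positive because $\Pr\{C<v\mid\theta\}=q_\theta(r)\ge q_L(\bar r)>0$. The best action the applicant faces is $\varphi(m)$, while in the benchmark he is accepted above $p_n^A$ and rejected below it. This gives the three comparisons. Since $p_n^A$ is interior to the support, the claims about probabilities follow from Proposition~\ref{pr:main}(a) and~(b).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:lose}]
Let $\pi=1/2$, $a_H=50$, $a_L=19$, $\delta=v=1$, and $\mathcal R=\{1\}$. Let $C=c_\theta r+\varepsilon$, with $c_H=367/867$, $c_L=2/3$, and $\varepsilon$ uniform on $[0,1]$. Then $g(1)=500/17$ and $h(1)=6$.

Let the score $s$ be uniform on $[0,1]$ under $L$. Under $H$, let its density $f_H$ be piecewise linear through
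\[
(0,0),\quad(0.1,\,0.44),\quad(0.7,\,0.5),\quad(1,\,4.14).
\]
The corresponding distribution function $Y$ has $Y(0.1)=0.022$, $Y(0.5)=0.206$, $Y(0.7)=0.304$, and $Y(1)=1$. The posterior odds are $z=f_H(s)$. Assumptions~\ref{as:lim}, \ref{as:sup}, and~\ref{as:reg}(i) hold.

At score $s$, $\Phi$ has the sign of $D(s)=f_H(s)(1+Y(s))-0.38(1+s)$. We have $D(0)<0$. On $(0,0.1)$ and $(0.7,1)$, $D'\ge f_H'-0.38>0$. For $t\in[0,0.6]$,
\[
D(0.1+t)=0.03168-0.0842\,t+0.066\,t^2+0.005\,t^3>0,
\]
because $0.0842^2<4(0.03168)(0.066)$. So there is a unique benchmark cutoff, at a score $s^A<0.1$.

Now let the rival reject below $s=0.5$, offer recourse between $0.5$ and $0.7$, and accept above $0.7$. By Lemma~\ref{le:win},
\begin{align*}
2\widetilde U(p,1)&=(0.206+0.304)\tfrac{500}{17}\,z-6(0.5+0.7)=15z-7.2,\\
2\widetilde U(p,0)&=50(1.304)\,z-19(1.7)=65.2z-32.3 .
\end{align*}
Recourse overtakes rejection at $z=0.48=f_H(0.5)$, and acceptance overtakes recourse at $z=0.5=f_H(0.7)$. The rule is therefore a symmetric equilibrium.

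Anyone who receives an offer in this equilibrium would be accepted outright in the benchmark, so no applicant is better off. Type $L$ is rejected by both principals with probability $0.5^2$, compared with $(s^A)^2<0.01$. The principals' joint benchmark profit is below $\frac12[50-19(0.99)]<16$. In the new equilibrium, acceptances alone earn $\frac12[50(1-0.304^2)-19(1-0.7^2)]>17$, and recourse offers earn a nonnegative amount.
\end{proof}

\subsection{Large markets}

\begin{proof}[Proof of Proposition~\ref{pr:large}]
Consider a sequence of symmetric equilibria with $n\to\infty$, either of the full game or of the benchmark. Let $\bar p_n$ be the acceptance cutoff and $V_n$ the value function. Write $x=F_L(\bar p_n)$, $y=F_H(\bar p_n)$, and $z=z(\bar p_n)$, suppressing $n$. Let $G=\max_{\mathcal A}g$.

\medskip\noindent\emph{Step 1: profits vanish.} For $p<p_{\max}$, Lemma~\ref{le:win} gives
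\[
0\le V_n(p)\le G\,w(F_H(p),1)\le\frac{G}{n(1-F_H(p))}\to0 .
\]
The functions $V_n$ share a Lipschitz constant, so $V_n(p_{\max})\to0$.

\medskip\noindent\emph{Step 2: if the equilibria offer recourse, $n(1-y)$ is bounded.} Whenever $\up<\bar p_n<1$, recourse is at least as good as rejection and acceptance at posteriors just below $\bar p_n$. Every recourse offer has $P_H\le y^{n-1}$ and, by~\eqref{eq:lr}, $P_H/P_L\le(y/x)^{n-1}$. Letting $p\uparrow\bar p_n$ in the two comparisons gives
\begin{align}
z\,\Gamma a_H\,y^{n-1}&\ge a_L\,x^{n-1},\label{eq:one}\\
z\,G\,y^{n-1}&\ge z\,a_H\,w(y,1)-a_L\,w(x,1).\label{eq:two}
\end{align}
Suppose $n(1-y)\to\infty$ along a subsequence. Then eventually $\bar p_n<p_{\max}$, and
\[
\frac{y^{n-1}}{w(y,1)}=\frac{n(1-y)\,y^{n-1}}{1-y^n}\to0 .
\]
For large $n$, \eqref{eq:two} therefore implies $z\,a_Hw(y,1)\le2a_Lw(x,1)$. Dividing by~\eqref{eq:one} yields $\chi_n(\bar p_n)\le2\Gamma$.

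On the other hand, $x^{-k}$ and $(x/y)^k$ are both nondecreasing in $k$. Chebyshev's sum inequality and the inequality of arithmetic and geometric means give
\[
\chi_n(\bar p_n)=\frac{\sum_k x^{-k}(x/y)^k}{\sum_k x^{-k}}
\ge\frac1n\sum_{k=0}^{n-1}(x/y)^k\ge(x/y)^{(n-1)/2}\ge e^{(n-1)(x-y)/2}.
\]
By Proposition~\ref{pr:main}(a), $\bar p_n>p^A$, so
\[
\frac{x-y}{1-y}=1-\frac{1-x}{1-y}\ge1-\frac{1-F_L(p^A)}{1-F_H(p^A)}>0 .
\]
Hence $\chi_n(\bar p_n)\to\infty$, a contradiction.

\medskip\noindent\emph{Step 3: if $n(1-y)$ is bounded, then $\Lambda<\infty$, $\kappa>1$, and}
\begin{equation}\label{eq:lim}
\bar p_n\to p_{\max},\qquad x^n\to e^{-\lambda},\qquad y^n\to e^{-\Lambda\lambda}.
\end{equation}
If $p_{\max}=1$, then $V_n(1)\ge a_Hy^{n-1}$ stays bounded away from zero, contrary to Step~1. So $\Lambda<\infty$. Since $x\ge y$, the sequence $n(1-x)$ is bounded. Take any subsequence along which it has a limit $t$. Then $\min\{\bar p_n,p_{\max}\}\to p_{\max}$, and so $n(1-y)\to\Lambda t$.

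If $t=0$, the payoff from accepting at $p_{\max}$ tends to $p_{\max}a_H-(1-p_{\max})a_L>0$, again contrary to Step~1. So $t>0$. Eventually $\bar p_n<p_{\max}$, and acceptance is optimal at $p_{\max}$. Its payoff is a positive constant times
\[
\Lambda\,w(y,1)-\kappa\,w(x,1)\to\frac{1-e^{-\Lambda t}-\kappa(1-e^{-t})}{t}.
\]
By Step~1 this limit is zero. Thus $t$ solves~\eqref{eq:lambda}, which forces $\kappa>1$ and $t=\lambda$. This proves~\eqref{eq:lim}.

\medskip\noindent\emph{Part (a).} Suppose recourse is offered in some symmetric equilibrium for infinitely many $n$. By Steps~2 and~3, $\chi_\infty$ is finite and~\eqref{eq:lim} holds. Since $z\,a_H/a_L\to\Lambda/\kappa$, taking limits in~\eqref{eq:one} gives $\Gamma\Lambda e^{-\Lambda\lambda}\ge\kappa e^{-\lambda}$. That is, $\Gamma\ge\chi_\infty$.

\medskip\noindent\emph{Part (b).} Here $\Lambda<\infty$ and $\kappa>1$. At a benchmark cutoff, $\Phi=0$ can be written as
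\[
\ell(\bar p_n)\,\frac{1-x}{1-y}\cdot\frac{1-y^n}{1-x^n}=\kappa .
\]
Since $\ell(\bar p_n)(1-x)\le1-y$, we get $1-x^n\le1/\kappa<1$. Thus $n(1-x)$ is bounded, and so is $n(1-y)\le\Lambda n(1-x)$. Together with Proposition~\ref{pr:main}(a) and Steps~2 and~3, this shows that~\eqref{eq:lim} holds for the acceptance cutoffs of any sequence of symmetric equilibria, and also for $p_n^A$. The probability of a loss, $F_\theta(\bar p_n)^n-F_\theta(p_n^A)^n$, therefore tends to zero.

At the lower cutoff $\up_n$, the requirement that attains $\Gamma$ earns at most zero. Every offer has $\alpha(r)\ge\up_n$, so~\eqref{eq:lr} gives
\[
\Gamma\,\ell(\up_n)\,\rho(\up_n)^{n-1}\le\kappa .
\]
Take any subsequence along which $n(1-F_L(\up_n))\to t\in[0,\infty]$. If $t=\infty$, then $F_\theta(\up_n)^n\to0$ for both types. If $t<\infty$, then $\up_n\to p_{\max}$ and $n(1-F_H(\up_n))\to\Lambda t$. The last display then gives $\Gamma\Lambda e^{-(\Lambda-1)t}\le\kappa$, or $t\ge\mu$. Hence
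\[
\limsup F_L(\up_n)^n\le e^{-\mu},\qquad\limsup F_H(\up_n)^n\le e^{-\Lambda\mu}.
\]
The condition $\Gamma>\chi_\infty$ is equivalent to $\mu>\lambda$. So for large $n$ we have $\up_n<p_n^A\le\bar p_n$, and recourse is offered. The probability of a gain is $F_\theta(p_n^A)^n-F_\theta(\up_n)^n$, which satisfies the stated bounds. The sequence of equilibria was arbitrary, so the proof is complete.
\end{proof}

\end{document}
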